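# Where to penalize the Jacobian: dimension-free Lipschitz guarantees for mixtures of log-concave environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for regularized domain generalization require a small Lipschitz constant, whereas algorithms penalize an average Jacobian norm at interpolated "virtual" samples. We determine how much this substitution must lose. Suppose the pooled sources form a mixture of $N$ log-concave distributions, with arbitrary shapes, positions and weights. We prove that there is a distribution of virtual samples, depending only on this mixture, with the following property. Every encoder whose mean squared Jacobian norm is at most $J^2$ agrees with an $L$-Lipschitz encoder outside a source fraction $C(1+\log N)J^2/L^2$. The constant is independent of the input and latent dimensions. The order $\log N$ is optimal in the worst case, and mixing pairs from a minibatch can lose a factor exponential in the dimension. For a finite dataset we give an explicit sampler whose factor is four times the Shannon entropy. With Gaussian latent noise, these results bound the error of the Lipschitz replacement on every test environment that is class-wise close to a source in Wasserstein distance.

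**Keywords:** Domain Generalization · Jacobian Regularization · Lipschitz Representations

## 1 Introduction

A model trained on a few source environments is usually deployed in a different one. Invariance based domain generalization prepares for this by aligning the sources in a latent space. Shui, Wang and Gagné [20] observed that an encoder can achieve the alignment by folding the input space, a failure they call *over-matching*. They bound the test error through the Dobrushin coefficient of the encoder, and they bound that coefficient through its Lipschitz constant.

Their algorithm controls a different quantity: the *average* Jacobian norm at virtual samples, which are random convex combinations of source points. The same substitution underlies gradient penalties in general [8, 10, 15]. An average does not bound a supremum, and an expressive encoder can place its steep transitions where virtual samples rarely fall. This raises two questions. *Can virtual samples be placed so that the average penalty forces the encoder to be Lipschitz on most of the data? Must the guarantee deteriorate with the dimension?*

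**Contributions.**

1. For every mixture of $N$ log-concave distributions, suitable virtual samples exist for the squared Jacobian norm. They lose a factor $O(1+\log N)$ in any dimension (Theorem 1), and no sampler has a better worst-case order (Proposition 2). The case $N=1$ follows from [1]. The new ingredient is a gluing inequality for arbitrary measures, which needs neither overlap nor separation (Theorem 2).
2. With Gaussian latent noise, we bound the test error of the resulting Lipschitz encoder under Wasserstein shift, in terms of the averaged penalty (Theorem 3).
3. For a finite dataset, an explicit sampler of optimal worst-case order is obtained by adding Gaussian noise to a point and drawing its mixing partner from the posterior (Theorem 4).

## 2 Background and Motivation

Inputs lie in $\mathbb R^D$ and labels in a finite set $\mathcal Y$. The sources are $\mathcal S_1,\dots,\mathcal S_T$, and the test environment is $\mathcal T$. The pooled, class-balanced input distribution is
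$$\mu=\frac1{T|\mathcal Y|}\sum_{t,y}\mathcal S_t(\cdot\,|\,y).$$
An *encoder* is a $C^1$ map $\phi:\mathbb R^D\to\mathbb R^d$ with bounded Jacobian. This bound never enters our estimates. We write $|\cdot|$ for the Euclidean norm and $C,c_0$ for positive absolute constants.

As in [20], the representation is $\Phi(\cdot|x)=\mathcal N(\phi(x),\sigma^2I)$. The balanced error $\mathrm{BER}(h,\Phi)$ of a classifier $h$ is its expected loss within each class, averaged uniformly over classes. Training minimizes the source error plus an invariance loss plus a multiple of
$$\mathbb E_{\tilde x\sim\nu}\|\nabla\phi(\tilde x)\|_F^p ,$$
where $\nu$ is the law of the virtual samples. The choice in [20] is $p=1$, and the usual Jacobian regularizer [15] has $p=2$.

The penalty does not constrain $\phi$ away from the support of $\nu$. We therefore ask that $\phi$ can be made globally Lipschitz while changing it on little of the data.

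**Definition.** A probability measure $\nu$ *certifies* $\mu$ with factor $\Lambda$ and exponent $p$ if, for every encoder $\phi$ and every $L>0$, some $L$-Lipschitz map $\psi:\mathbb R^D\to\mathbb R^d$ satisfies
$$\mu(\phi\ne\psi)\le\frac{\Lambda}{L^p}\,\mathbb E_\nu\|\nabla\phi\|_F^p. \tag{1}$$

The measure $\nu$ is fixed before the encoder is chosen, so training cannot evade (1).

The choice $\nu=\mu$ can fail, since an encoder may be constant on two separated clusters and change steeply between them. Interpolation is meant to detect this. In high dimension, however, interpolated points can be told apart from real ones, and the encoder can exploit the difference.

**Proposition 1.** *Let $\delta>0$, and let $\mu$ be the average of two sources on $\mathbb R^{D+1}$: the laws of $(u,0)$ and $(u,\delta)$, where $u\sim\mathcal N(0,I_D)$. Draw $n$ independent points from each source. Let $\nu$ be the law of a point chosen, by any rule, on a segment joining two of these points. For large $D$ and $p\in[1,2]$, any factor with which $\nu$ certifies $\mu$ satisfies*
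$$\Lambda\ge \frac{c_0}{(\delta/\sqrt D)^p+n^2e^{-c_0D}} .$$

This covers the Dirichlet sampler of [20] for two sources, nearest-neighbor mixing, and their combinations with a penalty on the data. For polynomial batch size, the loss is at least of order $D^{p/2}$ when $\delta=1$. It is exponential in $D$ when $\delta$ is small enough. For $p=2$, the next section certifies the same sources with an absolute constant.

## 3 Theoretical Analysis

We need a measure of smoothness on a distribution and a model for the sources.

**Smoothness measure.** Following Hajłasz [12], call a Borel function $g\ge0$ a *Hajłasz gradient* of $\phi$ on $\mu$ if
$$|\phi(x)-\phi(x')|\le|x-x'|\,\big(g(x)+g(x')\big)$$
for all $x,x'$ outside a $\mu$-null set. Let $\mathcal E_p(\phi;\mu)$ be the infimum of $\int g^p\,d\mu$ over such $g$. Apart from the null set, $\phi$ is $L$-Lipschitz on $\{g\le L/2\}$. Kirszbraun's extension theorem and Markov's inequality then give an $L$-Lipschitz $\psi$ with
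$$\mu(\phi\neq\psi)\le (2/L)^p\int g^p\,d\mu. \tag{2}$$

**Source model.** A distribution is *$\Delta$-regular* if it is the image of a log-concave probability density on some $\mathbb R^k$, $k\ge0$, under a $C^1$ map $G$ satisfying
$$|u-u'|\le|G(u)-G(u')|\le\Delta|u-u'|.$$
Every log-concave distribution is $1$-regular. This includes all Gaussians, uniform distributions on convex bodies, and point masses. Values $\Delta>1$ allow curved supports.

A *pair sampler* for $\mu$ is the law of $(1-\gamma)x+\gamma x'$, where $(x,x')$ is a random pair in the support of $\mu$ and $\gamma$ is independent and uniform on $[0,1]$.

**Theorem 1.** *Suppose $\mu$ is a mixture of $N$ distributions, each $\Delta$-regular. Then there is a pair sampler $\nu$ such that every encoder satisfies*
$$\mathcal E_2(\phi;\mu)\le C\Delta^2(1+\log N)\,\mathbb E_\nu\|\nabla\phi\|_F^2 .$$
*In particular, $\nu$ certifies $\mu$ with exponent $2$ and factor $C\Delta^2(1+\log N)$.*

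**Discussions.**

1. Write $J^2$ for the penalty. Outside a fraction $\eta$ of the data, the encoder is Lipschitz with constant $C\Delta J\sqrt{(1+\log N)/\eta}$. This holds for all remaining pairs, including pairs from different classes and environments.
2. The bound does not involve $D$, $d$, the mixture weights, or the sizes of the components and the distances between them. If each class-conditional source is regular, we can take $N=T|\mathcal Y|$.
3. The replacement $\psi$ agrees with $\phi$ exactly on the retained data. Hence the pooled joint law of representation, label and environment changes by at most $\eta$ in total variation.
4. The theorem extends to Lipschitz encoders such as ReLU networks, with $\|\nabla\phi(x)\|_F$ read as its essential upper limit at $x$. To see this, mollify $\phi$ and apply Lemma 3 of the appendix.

### 3.1 Gluing arbitrary environments

Regularity is used only inside each component. The passage from the components to their mixture needs no assumptions.

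**Theorem 2.** *Let $\mu=\sum_{c=1}^Nw_c\mu_c$ be any mixture of probability measures on $\mathbb R^D$. There is a pair sampler $\nu\ge\mu/2$ such that, for every encoder and every $p\in[1,2]$,*
$$\mathcal E_p(\phi;\mu)\le C(1+\log N)\Big(\mathbb E_\nu\|\nabla\phi\|_F^p+\sum_cw_c\,\mathcal E_p(\phi;\mu_c)\Big).$$

To compare two points, the proof connects each of them to an *anchor* in a common, randomly chosen component. The virtual samples control the two connecting segments. Smoothness inside that component controls the step between the anchors.

Nearby points must therefore make similar random choices, and the chosen component must be close to them. A softmax of squared distances has the second property but can vary too fast. The following lemma corrects it at no cost in $N$ or $D$. We write $d_H^2(P,Q)=\sum_c(\sqrt{P_c}-\sqrt{Q_c})^2$.

**Lemma 1.** *Let $V\subset\mathbb R^D$ be finite, and let $\delta_1,\dots,\delta_N:V\to[0,\infty)$ be $1$-Lipschitz. Put*
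$$Q_c(x)=\frac{e^{-\delta_c(x)^2}}{\sum_{c'}e^{-\delta_{c'}(x)^2}},\qquad R(x)=\sum_cQ_c(x)\delta_c(x)^2 .$$
*There are probability vectors $P(x)$ such that, for all $x,x'\in V$,*
$$d_H^2(P(x),P(x'))\le3|x-x'|^2, \tag{3}$$
$$\sum_cP_c(x)\delta_c(x)^2+d_H^2(P(x),Q(x))\le4R(x). \tag{4}$$

The remaining difficulty is that the anchors could concentrate on a small set where the encoder is rough. A minimax argument spreads them out (Lemma 2 in the appendix).

### 3.2 Optimality of the logarithm

**Proposition 2.** *For every $N\ge2$ there is a uniform distribution on at most $N$ points of the line such that no probability measure $\nu$ certifies it with factor less than $\lfloor\log_2N\rfloor/128$, for any $p\in[1,2]$.*

Thus the best worst-case factor for mixtures of $N$ log-concave distributions is $\Theta(\log N)$ at $p=2$. A point mass has $\mathcal E_p=0$, so Theorem 2 also settles datasets of $n$ points. For these the best worst-case factor is $\Theta(\log n)$ for every $p\in[1,2]$, including the unsquared penalty of [20].

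### 3.3 Error in the unseen environment

**Theorem 3.** *Fix $\epsilon,J>0$ and suppose that*

1. *the loss takes values in $[0,1]$;*
2. *$\nu$ certifies $\mu$ with exponent $2$ and factor $\Lambda>0$, and $\mathbb E_\nu\|\nabla\phi\|_F^2\le J^2$;*
3. *under $\Phi$, we have $d_{\rm TV}(\mathcal S_i(z|y),\mathcal S_j(z|y))\le\kappa$ for all $i,j,y$.*

*Then there is a Lipschitz map $\psi$ for which $\Psi(\cdot|x)=\mathcal N(\psi(x),\sigma^2I)$ satisfies*
$$\mathrm{BER}_{\mathcal T}(h,\Psi)\le\frac1T\sum_t\mathrm{BER}_{\mathcal S_t}(h,\Phi)+\kappa+2(T\Lambda)^{1/3}\Big(\frac{J\epsilon}{\sigma}\Big)^{2/3}$$
*for every classifier $h$ and every test environment with*
$$\frac1{|\mathcal Y|}\sum_y\min_tW_1\big(\mathcal T(\cdot|y),\mathcal S_t(\cdot|y)\big)\le\epsilon .$$
*If also $|\mathcal Y|^{-1}\sum_y\mathcal T(\cdot|y)\le B\mu$, the bound holds for $\Phi$ itself, with $(T+B)\Lambda$ in place of $T\Lambda$.*

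The first two terms are those of [20, Theorem 1]. The third term there is a worst-case Dobrushin coefficient times a total variation distance, and that distance equals one for disjoint supports. Here the third term uses the averaged penalty, and it tends to zero with the displacement even when supports are disjoint.

## 4 Practical Implementations

The sampler in Theorem 1 comes from a minimax argument and uses the source distributions themselves. Proposition 1 shows that pairs from a small batch cannot replace this knowledge in general. To certify a finite training set, however, there is a closed formula.

Let $\mu$ have finite support and Shannon entropy $H(\mu)>0$, in nats. Draw $X\sim\mu$, observe $Y_\tau=X+\tau^{-1/2}\xi$ with $\xi\sim\mathcal N(0,I)$, and draw $X'_\tau$ from the posterior of $X$ given $Y_\tau$. For $x\ne x'$ set
$$\omega(x,x')=\int_0^\infty\Pr(X=x,\ X'_\tau=x')\,d\tau .$$

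**Theorem 4.** *The numbers $\omega(x,x')|x-x'|^2/(4H(\mu))$ form a probability distribution on ordered pairs. The corresponding pair sampler $\nu$ satisfies*
$$\mathcal E_2(\phi;\mu)\le H(\mu)\,\mathbb E_\nu\|\nabla\phi\|_F^2$$
*for every encoder, and certifies $\mu$ with exponent $2$ and factor $4H(\mu)$. If the support has $n$ points, some pair sampler using only $O(n)$ fixed segments certifies $\mu$ with factor $8H(\mu)$.*

**Algorithm 1 (posterior mixing).** The input is a dataset $x_1,\dots,x_n$, an encoder $\phi$, and a positive probability density $q$ on $(0,\infty)$.

1. Draw an index $i$ uniformly, $\tau\sim q$, $\xi\sim\mathcal N(0,I)$ and $\gamma\sim\mathrm{Unif}[0,1]$.
2. Draw $j$ with probability proportional to $\exp(-\tau|x_i+\tau^{-1/2}\xi-x_j|^2/2)$.
3. Return $|x_i-x_j|^2\,\|\nabla\phi((1-\gamma)x_i+\gamma x_j)\|_F^2/(4q(\tau))$.

The expected output is $H(\mu)\,\mathbb E_\nu\|\nabla\phi\|_F^2$, where $\mu$ is the empirical distribution. It can be added to any invariance loss. Its guarantee concerns the training points and needs no assumption on how they were generated.

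## 5 Related Work

**Gradient penalties.** Penalizing input derivatives goes back to double backpropagation [8]. Penalties on interpolated points appear in [10, 20], and interpolation as data augmentation appears in [21]. Milne and Nachman [18] showed that a gradient-penalized critic computes a congested transport cost rather than $W_1$. Ashlagi, Gottlieb and Kontorovich [3] study learning under average smoothness in doubling spaces. They average the worst slope at each point, which involves all other points, whereas a Jacobian is local.

**Sobolev functions and Lipschitz approximation.** The closest earlier result is the theorem of Ambrosio, Bruè and Trevisan [1], extended in [6, 19]. It gives dimension-free Hajłasz gradients under a curvature condition, and we use it inside each component. A mixture need not satisfy this condition, and its support may be disconnected. Dimension-free functional inequalities for mixtures, such as [7], assume that the components overlap. Theorem 2 replaces that assumption by a choice of virtual samples.

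**Metric geometry.** Sparse Euclidean spanners [13] transfer a Lipschitz bound from *all* of their edges to all pairs. Reliable spanners tolerate failures, and the general-metric constructions of [14] lose polylogarithmic factors in the number of points and their spread. Our bounds use only an average, do not depend on the spread, and count components rather than points.

Several techniques are borrowed from this area. Random anchors resemble the gentle partitions of unity of Lee and Naor [16]. Summing over scales by telescoping is in the spirit of [9]. The proof of Lemma 1 follows Ball's use of duality and Markov type 2 [4], with time averaging as in [17], and combines them with entropy dissipation.

## 6 Conclusion

For mixtures of $N$ log-concave environments, the mean squared Jacobian norm at suitably placed virtual samples controls Lipschitz behavior on most of the data. The worst-case loss is of order $\log N$ in every dimension. Our sampler is explicit for finite datasets. For continuous sources we prove its existence, and we leave open how to compute it, and the Lipschitz replacement, efficiently from a fitted model. We have not evaluated the method empirically.

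## Appendix: Proof

Throughout, $\ell=1+\log N$. We write $s(x,x')=|\phi(x)-\phi(x')|/|x-x'|$, with $s=0$ for coincident points. By Jensen's inequality,
$$s(x,x')^p\le S(x,x'):=\int_0^1\|\nabla\phi((1-\gamma)x+\gamma x')\|_F^p\,d\gamma. \tag{5}$$

### Proof of Lemma 1

**Duality.** The function $d_H^2$ is jointly convex, so (3) and (4) are continuous convex constraints on a product of simplices. By the minimax theorem, it suffices to satisfy each nonnegative linear combination of them separately.

Let $\pi(x,x')$ be the multipliers of (3) and $m(x)$ those of (4). We may assume that $\pi$ is symmetric. By continuity and scaling, we may also assume that $m$ is a strictly positive probability vector. Put
$$\theta=\sum_{x,x'}\pi(x,x')|x-x'|^2,\qquad \bar R=\sum_xm(x)R(x).$$
We must find $P$ for which the weighted left-hand sides sum to at most $3\theta+4\bar R$.

**A reversible chain.** Let $(X_\tau)$ be the stationary Markov chain with law $m$ and generator
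$$Af(x)=\frac1{m(x)}\sum_{x'}\pi(x,x')(f(x')-f(x)).$$
The operator $-A$ is self-adjoint and nonnegative on $L^2(m)$, so $I-e^{\tau A}\preceq-\tau A$. Applying this to the coordinate functions gives
$$\mathbb E|X_\tau-X_0|^2\le\tau\theta .$$
Set $Q^\tau=e^{\tau A}Q$ and $P=\int_0^1Q^\tau d\tau$.

Draw $c\sim Q(X_0)$, independently of the path given $X_0$. By reversibility, the law of $c$ given $X_\tau$ is $Q^\tau(X_\tau)$. Since $\delta_c$ is $1$-Lipschitz,
$$\sum_{x,c}m(x)Q^\tau_c(x)\delta_c(x)^2=\mathbb E\,\delta_c(X_\tau)^2\le2\bar R+2\tau\theta. \tag{6}$$
By stationarity, the logarithms of the normalizers of $Q$ cancel in expectation. Hence
$$K_\tau:=\mathbb E\log\frac{Q_c(X_0)}{Q_c(X_\tau)}=\mathbb E\big[\delta_c(X_\tau)^2-\delta_c(X_0)^2\big]\le\bar R+2\tau\theta. \tag{7}$$

**The constraints (4).** Convexity and the inequality $d_H^2\le\mathrm{KL}$ give
$$\sum_xm(x)d_H^2(Q^\tau(x),Q(x))\le\mathbb E\,d_H^2(Q(X_0),Q(X_\tau))\le K_\tau .$$
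Add (6), integrate over $\tau\in[0,1]$, and use convexity again. The weighted left-hand sides of (4) sum to at most $3\bar R+2\theta$.

**The constraints (3).** Let $M(\tau)=\sum_{x,c}m(x)Q_c^\tau(x)\log Q_c^\tau(x)$. Differentiating and using $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, we get
$$-M'(\tau)\ge2\sum_{x,x'}\pi(x,x')\,d_H^2(Q^\tau(x),Q^\tau(x')).$$
We have $M(0)=\mathbb E\log Q_c(X_0)$. Gibbs' inequality gives
$$M(1)=\mathbb E\log Q^1_c(X_1)\ge\mathbb E\log Q_c(X_1).$$
Thus $M(0)-M(1)\le K_1$. By convexity and (7), the weighted left-hand sides of (3) sum to at most $\bar R/2+\theta$.

The total is at most $\frac72\bar R+3\theta$, as required. ∎

### Gluing on a finite set

**Lemma 2.** *Let $V$ be a finite family of points in $\mathbb R^D$, with repetitions allowed. Give each point one of $N$ colors, and let $m$ be the uniform distribution on $V$. There are weights $v(x,a)\ge0$ on $V\times V$ with the following properties.*

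*(a) For every $a$, $\ \sum_xm(x)v(x,a)\le208\,\ell\,m(a)$.*

*(b) $\sum_xm(x)\big(\sum_av(x,a)\big)^2\le(64\ell)^2$.*

*(c) Let $\phi$ be an encoder and $p\in[1,2]$. Let $g:V\to[0,\infty)$ satisfy $s(a,a')\le g(a)+g(a')$ whenever $a,a'$ have the same color. Put $f(x,a)=s(x,a)^p+g(a)^p$. Then, for all $x,x'\in V$,*
$$s(x,x')^p\le2^{11}\sum_a\big[v(x,a)f(x,a)+v(x',a)f(x',a)\big]. \tag{8}$$

*Proof.* **Step 1: weights for a fixed set of anchors.** Fix a nonempty $U\subseteq V$. For each color $c$ present in $U$, let $a_c(x)$ be a nearest point to $x$ of that color in $U$. Put $d_c(x)=|x-a_c(x)|$ and $d_*(x)=\min_cd_c(x)$.

For each $r\in2^{\mathbb Z}$, apply Lemma 1 to the positions divided by $r$, with $\delta_c=d_c/r$. Denote the resulting objects by $P^r,Q^r,R^r$. Define
$$v_U(x,a_c(x))=\sup_{r\ge d_*(x)}P^r_c(x)\,\big(1+d_c(x)/r\big)^2,$$
and set all other entries of $v_U$ to zero. We claim that
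$$\sum_av_U(x,a)\le26\,\ell. \tag{9}$$

Fix $x$ and omit it from the notation. For each $c$ and $r$,
$$P^r_c(1+d_c/r)^2\le4Q^r_c+4\big(\sqrt{P_c^r}-\sqrt{Q_c^r}\big)^2+2P^r_cd_c^2/r^2 .$$
If $c$ is the $j$-th closest color, then $Q^r_c\le1/j$ for every $r$. Together with (4), this gives
$$\sum_av_U(x,a)\le4\ell+16\sum_{r\ge d_*}R^r .$$
Let $F(r)=\log\sum_ce^{-d_c^2/r^2}$. For $r\ge d_*$ we have $-1\le F(r)\le\log N$. By Jensen's inequality,
$$F(2r)-F(r)=\log\sum_cQ_c^r\,e^{3d_c^2/(4r^2)}\ge\tfrac34R^r .$$
Telescoping gives $\sum_{r\ge d_*}R^r\le\frac43\ell$, which proves (9).

**Step 2: $v_U$ satisfies (8) whenever $x'\in U$.** We may assume $|x-x'|>0$. Choose $r\in2^{\mathbb Z}$ with $2|x-x'|\le r<4|x-x'|$. Since $x'\in U$, we have $r\ge d_*(x)$ and $d_*(x')=0$. By (3) and $d_{\rm TV}\le d_H$,
$$\sum_c\min\{P^r_c(x),P^r_c(x')\}\ge1-\sqrt3/2>1/8. \tag{10}$$

Fix a color $c$, and write
$$a=a_c(x),\quad a'=a_c(x'),\quad \rho=1+d_c(x)/r,\quad \rho'=1+d_c(x')/r.$$
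Since $d_c$ is $1$-Lipschitz,
$$|a-a'|\le d_c(x)+d_c(x')+|x-x'|\le2r\min\{\rho,\rho'\}.$$
The triangle inequality along the path $x,a,a',x'$ therefore gives
$$s(x,x')\le8\big[\rho\,(s(x,a)+g(a))+\rho'(s(x',a')+g(a'))\big].$$
As $p\le2$ and $\rho,\rho'\ge1$, it follows that
$$s(x,x')^p\le2^8\big[\rho^2f(x,a)+\rho'^2f(x',a')\big].$$
Multiply by $\min\{P_c^r(x),P_c^r(x')\}$, sum over $c$, and use (10). This proves (8) for the pair.

**Step 3: spreading the anchors.** Let $\mathcal K$ be the set of nonnegative matrices satisfying (b) and (c). It is compact and convex.

Given a probability vector $\lambda$ on $V$, define prices $b=1+\lambda/m$, so that $\sum_xm(x)b(x)=2$. Put $U_k=\{b<2^{k+1}\}$ and
$$v^b(x,a)=\sum_{k\ge0:\ 2^k\le b(x)}v_{U_k}(x,a),\qquad v_\emptyset=0 .$$

We check that $v^b\in\mathcal K$. For a pair with $b(x')\le b(x)$, take $k=\lfloor\log_2b(x')\rfloor$. Then $x'\in U_k$, and this $k$ occurs in the sums for both $x$ and $x'$. Step 2 gives (c). By (9), row $x$ has sum at most $26\ell(1+\log_2b(x))$. Since $(1+\log_2b)^2\le3b$ for $b\ge1$, and $6\cdot26^2\le64^2$, property (b) follows.

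Again by (9),
$$\sum_av^b(x,a)b(a)\le26\ell\sum_{k\ge 0:\,2^k\le b(x)}2^{k+1}\le104\,\ell\,b(x).$$
Averaging over $x$ and using $\lambda/m\le b$ yields
$$\sum_a\frac{\lambda(a)}{m(a)}\sum_xm(x)v^b(x,a)\le208\,\ell .$$
The left side is bilinear in $\lambda$ and the matrix. By the minimax theorem, a single $v\in\mathcal K$ satisfies this inequality for every $\lambda$. That is property (a). ∎

### Passing to the population

**Lemma 3.** *If probability measures $m_n$ converge weakly to $\mu$, and continuous maps $\phi_n$ converge locally uniformly to $\phi$, then $\mathcal E_p(\phi;\mu)\le\liminf_n\mathcal E_p(\phi_n;m_n)$.*

*Proof.* Assume the lower limit is finite. Pass to a subsequence attaining it, and choose Hajłasz gradients $g_n$ whose energies tend to it. The laws of $(x,g_n(x))$ under $m_n$ are tight. Let $\Gamma$ be a subsequential weak limit. Its first marginal is $\mu$, and $\int u^p\,d\Gamma(x,u)$ is at most the lower limit.

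Every point of $\operatorname{supp}\Gamma$ is a limit of points in the supports of these laws. Hence
$$|\phi(x)-\phi(x')|\le|x-x'|(u+u')\qquad\text{for all }(x,u),(x',u')\in\operatorname{supp}\Gamma.$$
The function $g(x)=\inf\{u:(x,u)\in\operatorname{supp}\Gamma\}$ is lower semicontinuous and is a Hajłasz gradient. It satisfies $\int g^pd\mu\le\int u^pd\Gamma$. ∎

### Proof of Theorem 2

Draw independent colors $c_i\sim w$ and points $x_i\sim\mu_{c_i}$. Let $m_n$ be the empirical measure of the first $n$ points, and let $v_n$ be weights for them from Lemma 2.

These weights can be chosen measurably. Fix one of the finitely many patterns of colors and coincidences among the points. On that pattern, the admissible matrices form nonempty, uniformly bounded compact sets with a closed graph. To check closedness of (c), replace $g$ by $g+\eta$, which remains admissible under small movements of the points, and let $\eta\downarrow0$. The Kuratowski–Ryll-Nardzewski theorem then gives a Borel selection.

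Define a measure on pairs by
$$\Pi_n=\mathbb E\Big[\frac1n\sum_{i,j\le n}v_n(i,j)\,\delta_{(x_i,x_j)}\Big].$$
By (a), its second marginal is at most $208\ell\mu$. By (b) and Cauchy–Schwarz, its first marginal gives a set $E$ mass at most $64\ell\sqrt{\mu(E)}$. A subsequence therefore converges weakly to a measure $\Pi$ on $(\operatorname{supp}\mu)^2$ of mass at most $208\ell$.

Add to $\Pi$ a multiple of the law of $(x,x)$, $x\sim\mu$, so that the total mass is $416\ell$, and normalize. The resulting pair sampler $\nu$ satisfies $\nu\ge\mu/2$ and does not depend on $\phi$ or $p$.

Now fix $\phi$, $p$, and Hajłasz gradients $g_c\in L^p(\mu_c)$. Almost surely, $g(i)=g_{c_i}(x_i)$ is admissible in Lemma 2(c). By (8), the function
$$i\mapsto\Big(2^{11}\sum_jv_n(i,j)f(i,j)\Big)^{1/p}$$
defines a Hajłasz gradient on $m_n$, taking the minimum over coincident points. Using (5) and (a),
$$\mathbb E\,\mathcal E_p(\phi;m_n)\le2^{11}\Big(\int S\,d\Pi_n+208\,\ell\sum_cw_c\int g_c^p\,d\mu_c\Big).$$
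The function $S$ is bounded and continuous. Along the subsequence,
$$\int S\,d\Pi_n\to\int S\,d\Pi\le416\,\ell\,\mathbb E_\nu\|\nabla\phi\|_F^p .$$
Almost surely $m_n\to\mu$ weakly. Lemma 3 and Fatou's lemma now bound $\mathcal E_p(\phi;\mu)$. Taking the infimum over the $g_c$ completes the proof. ∎

### Proof of Theorem 1

We use the following consequence of [1, Theorem 4.1], which is restated in [6, Section 4].

> There is an absolute constant $C$ such that, for every log-concave probability density $\lambda$ on $\mathbb R^k$ and every Lipschitz $f:\mathbb R^k\to\mathbb R$, we have $\mathcal E_2(f;\lambda)\le C\int|\nabla f|^2d\lambda$.

That theorem applies because the support of $\lambda$, with the Euclidean metric and the measure $\lambda$, is an $\mathrm{RCD}(0,\infty)$ space [2]. Write $A$ for the generator of its heat semigroup. The theorem supplies a Hajłasz gradient equal to an absolute multiple of
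$$\sup_\tau\big(e^{\tau A}|\nabla f|^{3/2}\big)^{2/3}+\sup_\tau e^{\tau A}\big|\sqrt{-A}f\big|.$$
The $L^2$ bound follows from Stein's maximal inequality and $\|\sqrt{-A}f\|_2=\|\nabla f\|_2$.

Let a component $\mu_c$ be the image of $\lambda$ under $G$. Apply the quoted bound to each coordinate of $\phi\circ G$, obtaining gradients $g_j$. By Minkowski's inequality, $g=(\sum_jg_j^2)^{1/2}$ is a Hajłasz gradient of $\phi\circ G$. Since $G$ does not decrease distances, $g\circ G^{-1}$ is a Hajłasz gradient of $\phi$ on $\mu_c$. Also $\|\nabla(\phi\circ G)\|_F\le\Delta\|(\nabla\phi)\circ G\|_F$. Hence
$$\mathcal E_2(\phi;\mu_c)\le C\Delta^2\,\mathbb E_{\mu_c}\|\nabla\phi\|_F^2 .$$
Insert this into Theorem 2 and use $\mu\le2\nu$. This proves the energy bound.

Certification follows from (2). If the penalty is zero, then $\mathcal E_2(\phi;\mu)=0$, so $\phi$ is constant $\mu$-almost everywhere and a constant $\psi$ works. ∎

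### Proof of Theorem 3

Let $\psi$ be the $L$-Lipschitz map given by (1). For a map $f$, let $r_y^f(x)$ be the expected loss of $h(f(x)+\sigma\xi)$ against label $y$, where $\xi$ is standard Gaussian. Since
$$d_{\rm TV}\big(\mathcal N(a,\sigma^2I),\mathcal N(a',\sigma^2I)\big)\le|a-a'|/\sigma,$$
the function $r_y^\psi$ is $(L/\sigma)$-Lipschitz.

Let $t(y)$ index a nearest source for class $y$, at Wasserstein distance $\epsilon_y$. Then
$$\mathbb E_{\mathcal T(\cdot|y)}r_y^\psi\le\mathbb E_{\mathcal S_{t(y)}(\cdot|y)}r_y^\phi+\mathcal S_{t(y)}(\phi\ne\psi\,|\,y)+L\epsilon_y/\sigma .$$
As in [20], assumption 3 bounds the first term by its average over the sources plus $\kappa$. After averaging over $y$, the other two terms contribute at most
$$T\mu(\phi\ne\psi)+L\epsilon/\sigma\le T\Lambda J^2/L^2+L\epsilon/\sigma.$$
Choose $L=(T\Lambda J^2\sigma/\epsilon)^{1/3}$, which depends on neither $h$ nor $\mathcal T$.

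For the last assertion, replacing $\psi$ by $\phi$ in the test environment costs at most $B\mu(\phi\neq\psi)$. Choose $L$ with $T+B$ in place of $T$. ∎

### Proof of Theorem 4

Let $M_\tau(Y_\tau)=\mathbb E[\phi(X)\,|\,Y_\tau]$, and define
$$U(x)=\int_0^\infty\mathbb E\big|\phi(x)-M_\tau(x+\tau^{-1/2}\xi)\big|^2d\tau .$$
Given $Y_\tau$, the points $X$ and $X'_\tau$ are independent with the same law. Therefore
$$\sum_{x\ne x'}\omega(x,x')|\phi(x)-\phi(x')|^2=2\int U\,d\mu. \tag{11}$$
The I-MMSE identity of Guo, Shamai and Verdú [11] states that, for finitely supported $X$,
$$\int_0^\infty\mathbb E\big|X-\mathbb E[X|Y_\tau]\big|^2d\tau=2H(\mu).$$
Taking $\phi$ to be the identity in (11) gives $\sum\omega(x,x')|x-x'|^2=4H(\mu)$. This is the claimed normalization.

Fix two points $x,x'$ at distance $\rho>0$. The minimum of the densities of $\mathcal N(x,I/\tau)$ and $\mathcal N(x',I/\tau)$ has mass $\Pr(|\xi_1|>\rho\sqrt\tau/2)$. The integral of this mass over $\tau$ is $4/\rho^2$. Integrate
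$$|\phi(x)-\phi(x')|^2\le2|\phi(x)-M_\tau|^2+2|\phi(x')-M_\tau|^2$$
against that minimum, and then over $\tau$. We obtain $s(x,x')^2\le\frac12(U(x)+U(x'))$. Thus $g=\sqrt{U/2}$ is a Hajłasz gradient. By (11) and (5),
$$\int g^2d\mu=\frac14\sum_{x\ne x'}\omega(x,x')|\phi(x)-\phi(x')|^2\le H(\mu)\,\mathbb E_\nu\|\nabla\phi\|_F^2. \tag{12}$$
Certification follows from (2).

By [5], every weighted graph on $n$ vertices has a reweighted subgraph with $O(n)$ edges whose Laplacian quadratic form lies between one and two times the original. Let $\tilde\omega$ be such a reweighting of $\omega$. Applied to the coordinates of $\phi$, this shows that the middle term of (12) does not decrease. Applied to the coordinates of the identity, it gives $\sum\tilde\omega(x,x')|x-x'|^2\le8H(\mu)$. Sampling pairs in proportion to $\tilde\omega(x,x')|x-x'|^2$ proves the last assertion. ∎

### Proof of Proposition 1

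Choose $C^1$ functions $\chi,\zeta:\mathbb R\to[0,1]$ as follows:

- $\chi=0$ below $0.8$, $\chi=1$ above $0.9$, and $|\chi'|\le20$;
- $\zeta=0$ below $1/3$, $\zeta=1$ above $2/3$, and $|\zeta'|\le4$.

Put $\phi(u,t)=\delta\,\chi(|u|/\sqrt D)\,\zeta(t/\delta)$. Then $|\nabla_u\phi|\le20\delta/\sqrt D$ and $|\partial_t\phi|\le4$.

At a virtual sample, $\partial_t\phi$ vanishes unless the endpoints come from different sources, the mixing weight lies in $[1/3,2/3]$, and the mixed $u$-coordinate has norm at least $0.8\sqrt D$. By convexity, this norm is largest at weight $1/3$ or $2/3$, where the coordinate has law $\mathcal N(0,\frac59I)$. Since $0.8^2>5/9$, a chi-squared tail bound and a union bound show that the event has probability at most $2n^2e^{-c_0D}$. Hence
$$\mathbb E_\nu\|\nabla\phi\|_F^p\le C\big((\delta/\sqrt D)^p+n^2e^{-c_0D}\big).$$

Whenever $|u|\ge0.9\sqrt D$, the slope of $\phi$ between $(u,0)$ and $(u,\delta)$ is $1$. A $\frac12$-Lipschitz map must differ from $\phi$ at one of these two points. For large $D$ it therefore differs from $\phi$ on $\mu$-mass at least $1/4$. Apply (1) with $L=1/2$. ∎

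### Proof of Proposition 2

Let $m=\lfloor\log_2N\rfloor$, and let $\mu$ be uniform on the left endpoints of the $2^m$ intervals at stage $m$ of the middle-thirds Cantor construction. The open gaps removed at different stages are disjoint. For any $\nu$, there is therefore a stage $k\le m$ whose gaps have total $\nu$-mass at most $1/m$.

Choose a $C^1$ function $\phi$ with $0\le\phi'\le2$ that increases by $3^{-k}$ across each stage-$k$ gap and has zero derivative elsewhere. Then $\mathbb E_\nu|\phi'|^p\le4/m$.

Each stage-$(k-1)$ interval has two children of equal $\mu$-mass. The slope of $\phi$ between any atom of one child and any atom of the other is at least $1/3$. A $\frac14$-Lipschitz map must therefore differ from $\phi$ on all atoms of at least one child, and hence on total mass at least $1/2$. Inequality (1) with $L=1/4$ gives $1/2\le64\Lambda/m$. ∎
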